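# The Price of Not Knowing the Prediction Error in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward predictor can reduce regret in contextual bandits when its total squared error $\mathcal E$ is small. Wei, Luo and Agarwal (2020) showed that the optimal rate for known $\mathcal E$ cannot in general be retained when $\mathcal E$ is unknown, but the best possible guarantees in that case have remained undetermined. We characterize them. For $T$ rounds, $K$ actions and $N$ policies, with $N$ at least a fixed polynomial in $T$, a regret bound $R(\mathcal E)$ is attainable simultaneously for all $\mathcal E$ if and only if it satisfies two explicit inequalities. The equivalence holds up to powers of $\log T$, in both adversarial and i.i.d. environments. The algorithm adapts the reward-certified doubly robust scores of Ishikawa and Tamano (2026), and learns the certificate radius jointly with the policy. For $T\ge K^3\log N$, the optimal multiplicative price of adapting to all $\mathcal E\ge1$ is $K^{1/5}+(KT/\log^3N)^{1/8}$, again up to powers of $\log T$.

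## 1 Introduction

### 1.1 Background

In a contextual bandit, a learner repeatedly observes covariates, selects one of $K$ actions, and sees the reward of that action only. Against a class of $N$ policies, Exp4 has regret $O(\sqrt{dT})$, where $d=K\log N$ (Auer et al., 2002). Often a model fitted to earlier data also predicts the rewards, and its predictions can be used in doubly robust estimates (Dudík et al., 2014). The accuracy of such a model on future data is rarely known.

Without contexts this ignorance is harmless: regret $\widetilde O(\sqrt{K\mathcal E}+K)$ is attainable without knowing the total squared prediction error $\mathcal E$ (Wei and Luo, 2018). Wei, Luo and Agarwal (2020) found that contexts change the answer. For known $\mathcal E\le\sqrt{KT}$, they proved a lower bound $\widetilde\Omega(\sqrt{\mathcal E}(KT)^{1/4})$ and an upper bound $O(\sqrt{d\mathcal E}\,T^{1/4}+d\sqrt{\mathcal E})$. They also proved that a single algorithm cannot in general attain the optimal rate for every $\mathcal E$. As a remedy, they gave an algorithm with regret
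$$
\widetilde O\Big(\sqrt{\mathcal E}\,\{d+(d^2T)^{1/3}\}\Big),
$$
which grows as $T^{5/6}$ when the predictor is useless. Their impossibility theorem is qualitative. It does not say whether this remedy is optimal, or which other guarantees are possible.

This article determines all of them. Define
$$
\Psi_s(\mathcal E,B)=\min\Big\{\Big(\frac{\mathcal E^2sT}{B}\Big)^{1/3},\ \frac{sT}{B},\ \sqrt{\mathcal ET}\Big\}.
$$
Up to powers of $\log T$, a nondecreasing bound $R$ is attainable exactly when, for every $\mathcal E\in[0,T]$,
$$
R(\mathcal E)\ge\Psi_K\big(\mathcal E,R(0)\big) \tag{1}
$$
and
$$
R(\mathcal E)\ge\Psi_d\big(\mathcal E,R(\mathcal E/K)\big). \tag{2}
$$

There are four contributions: (i) an algorithm attaining every bound that satisfies (1) and (2); (ii) a policy class on which both conditions are necessary; (iii) the sharp dependence on $d$ when $\mathcal E$ is known; and (iv) closed forms for the price of adaptation. For fixed $K$ and polynomial $N$, the exponent $1/3$ in the remedy above is optimal, whereas its worst case improves from $T^{5/6}$ to $T^{2/3}$.

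### 1.2 Related Work

The closest work is Wei, Luo and Agarwal (2020), from which we take the model and the technique of action remapping. Jia et al. (2024) study variance-dependent regret when a regression class contains the true mean reward, an assumption not made here. Pareto frontiers have been studied for arm-specific regret (Lattimore, 2015), unknown smoothness (Hadiji, 2019), model selection (Marinov and Zimmert, 2021), and hints in linear bandits (Cutkosky et al., 2022).

Our method starts from an idea that Ishikawa and Tamano (2026) developed for offline treatment rules. They subtract a one-sided certificate from the reward and form a doubly robust score that is exactly unbiased for the certified value. Since this holds for every nuisance parameter, they can place one Gibbs posterior on policies and nuisances jointly. Their certificate describes an unobserved true reward. Here the learner imposes the certificate itself, and its radius is the nuisance parameter.

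Several other tools are borrowed. Exploration inversely proportional to predicted gaps goes back to Abe and Long (1999). Priors over learning rates appear in Koolen and van Erven (2015), and the weighted-entropy update in Bubeck et al. (2019) and Chen et al. (2021). The lower bound uses polynomial constructions of limited independence (Joffe, 1974) and an inclusion–exclusion argument in the manner of Even et al. (1992).

### 1.3 Organization of the Article

Section 2 defines the problem, and Section 3 gives the algorithm. Section 4 states the converse and its consequences. Section 5 discusses limitations. Appendix A states auxiliary lemmas, and Appendix B contains all proofs.

## 2 Preliminaries

### 2.1 Problem Setup

The actions are $0,\dots,K-1$. In round $t\le T$, the environment selects a context $x_t$, a prediction $\nu_t\in[0,1]^K$ and a reward vector $r_t\in[0,1]^K$. Its choice may be random and may depend on the full history $\mathcal H_{t-1}$ of earlier rounds. The learner sees $(x_t,\nu_t)$, draws $A_t\sim p_t$, and observes $r_t(A_t)$. For a known policy class $\Pi$, the regret is
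$$
\mathrm{Reg}=\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\{r_t(\pi(x_t))-r_t(A_t)\}.
$$

Write $\xi_t=r_t-\nu_t$. An environment has *error at most* $\mathcal E\in[0,T]$ if
$$
\sum_{t=1}^T\mathbb E\big[\|\xi_t\|_\infty^2\mid\mathcal H_{t-1}\big]\le\mathcal E\quad\text{almost surely}.
$$
For fixed sequences and for i.i.d. environments, this is the definition of Wei, Luo and Agarwal (2020).

**Assumption 1 (Problem size).** $K\ge2$, $N\ge T\ge4$, $|\Pi|\le N$, and $d=K\log N\le T$.

This assumption is in force throughout. We write $D=\sqrt{dT}$ and use $C$ for universal constants. The symbol $\approx$ denotes equality up to universal constants and powers of $\log T$. It hides no factor of $K$ or $\log N$.

### 2.2 Regret Profiles

A *profile* is a nondecreasing function $R:[0,T]\to[1,\infty)$, extended beyond $T$ by the value $R(T)$. An algorithm *attains* $R$ if, for every $\mathcal E$, its regret is at most $R(\mathcal E)$ in every environment with error at most $\mathcal E$. The algorithm may depend on $R$, but not on $\mathcal E$.

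A profile is *feasible* if it satisfies (1) and (2) for all $\mathcal E\in[0,T]$. We also use the benchmark
$$
R^\circ(\mathcal E)=\min\{\sqrt{\mathcal ED},\,D\}=\min\{\sqrt{\mathcal E}\,(dT)^{1/4},\sqrt{dT}\}.
$$

## 3 Proposed Method

The algorithm runs in epochs, each with an exploration budget $B\in[1,D]$. Sections 3.1 and 3.2 describe one epoch, and Section 3.3 chooses the budgets.

### 3.1 Certified Score Representation

Set $\varepsilon=B/(2KT)$ and $\sigma_0=B/D$. The joint policy–nuisance space is $\Theta=\Pi\times\Sigma$, where
$$
\Sigma=\{2^j\sigma_0:\ j=0,\dots,\lceil\log_2(1/\sigma_0)\rceil\}.
$$
The largest radius lies in $[1,2)$. Each radius $\sigma$ has a learning rate and a certified reward,
$$
\eta_\sigma=\frac{\varepsilon}{2\sigma^2},\qquad \underline r_t^\sigma(a)=r_t(a)-(\xi_t(a)-\sigma)_+ .
$$
Thus only upward surprises are removed.

Let $\hat a_t$ maximize $\nu_t$, and let $g_t(a)=\nu_t(\hat a_t)-\nu_t(a)$. The pair $\theta=(\pi,\sigma)$ recommends
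$$
a_t(\theta)=\begin{cases}\pi(x_t),&g_t(\pi(x_t))\le\sigma,\\ \hat a_t,&\text{otherwise.}\end{cases}
$$
Given a distribution $Q_t$ on $\Theta$, let $\bar Q_t$ be the law of $a_t(\theta)$. The learner samples from
$$
p_t=(1-\mu_t)\bar Q_t+z_t,\qquad z_t(a)=\frac{\varepsilon}{\sigma_0+g_t(a)},\qquad\mu_t=\sum_az_t(a).
$$
With $a=a_t(\theta)$, the centered doubly robust score is
$$
\Gamma_t(\theta)=-g_t(a)+X_t(\theta),\qquad X_t(\theta)=\frac{\mathbf 1\{A_t=a\}}{p_t(a)}\{\underline r_t^\sigma(a)-\nu_t(a)\}.
$$
Let $\mathbb E_t$ denote expectation over $A_t$ given $(\mathcal H_{t-1},x_t,\nu_t,r_t)$.

**Proposition 1 (Certified score).** We have $\mu_t\le\frac12\sqrt{d/T}\le\frac12$ and $\bar Q_t\le2p_t$. For every $\theta=(\pi,\sigma)$,
$$
\nu_t(\hat a_t)+\mathbb E_t\Gamma_t(\theta)=\underline r^\sigma_t(a_t(\theta))\le r_t(a_t(\theta)),\qquad\eta_\sigma X_t(\theta)\le1 .
$$

The proof is in Appendix B.1. Because the certificate is one-sided, poorly chosen radii never overstate the learner's reward. Only the radius of the comparator contributes bias to the regret.

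### 3.2 General Bayes Update

An epoch starts from the prior $Q^0(\pi,\sigma)\propto\sigma^{-3}$ and updates by
$$
Q_{t+1}(\theta)=Q_t(\theta)\exp\big[\eta_\sigma\{\Gamma_t(\theta)-\lambda_t\}\big], \tag{3}
$$
where $\lambda_t$ is the unique real number making the total mass one. Conditionally on $\sigma$, this is the Gibbs posterior for the certified score with learning rate $\eta_\sigma$.

The epoch also has a cap $S>0$. Put $\kappa=2\log T$ and
$$
M_t=\min\{\xi_t(A_t)^2/p_t(A_t),\,S\}.
$$
The epoch ends with an *alarm* as soon as its sum of $M_t$ reaches $\kappa S$. Otherwise it runs to round $T$.

**Proposition 2 (Regret within an epoch).** Suppose the error is at most $\mathcal E$, and put $U=\min\{\mathcal E,2\kappa S\}$. Let $I$ be the set of rounds of an epoch that begins immediately after a stopping time. For every $\pi\in\Pi$,
$$
\mathbb E\sum_{t\in I}\{r_t(\pi(x_t))-r_t(A_t)\}\le C\big\{B+\Psi_d(U,B)+\kappa\Psi_K(\mathcal E,B)+\kappa\big\}.
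$$

The proof is in Appendix B.2. Residuals below the cap have total size at most $U$, and their cost involves $\log N$. Residuals above the cap trigger an alarm after about $\kappa$ observations, so their cost does not depend on the policy class.

### 3.3 Budget Selection

Let $\tau_0=0$ and $\tau_k=2^k/(KT)$ for $k\ge1$. Given a target profile $R$, run epochs $k=1,2,\dots$ with
$$
B_k=\min\{R(\tau_{k-1}),D\},\qquad S_k=4K\tau_k/\kappa .
$$

**Theorem 3 (Feasible profiles are attainable).** If $R$ is feasible, then for every policy class satisfying Assumption 1 this algorithm attains $C(\log T)^2R$.

The proof is in Appendix B.3. An alarm in epoch $k$ is evidence that $\mathcal E\ge\tau_k$, which permits the learner to spend $R(\tau_k)$ on exploration.

## 4 Optimality and the Price of Adaptation

### 4.1 Lower Bound

**Assumption 2 (Polynomially many policies).** $N\ge(10T^2)^3$.

**Theorem 4 (Attainable profiles are feasible).** Under Assumption 2, there is a class $\Pi^\circ$ of at most $N$ policies with the following property. If an algorithm attains $R$ for $\Pi^\circ$, then $C(\log T)R$ is feasible. This remains true if the guarantee is required only for i.i.d. environments, or only for fixed sequences.

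The proof is in Appendix B.4. Condition (1) is the cost of noticing that the predictor errs at all.

Condition (2) comes from an ambiguity that persists after errors have been noticed. Errors on all actions in a few rounds resemble errors on one action in about $K$ times as many rounds. The first situation has total error about $\mathcal E/K$ and limits how much the learner may explore. The second can hide a much better policy.

### 4.2 Consequences

In this subsection Assumption 2 holds, and guarantees are worst-case over classes of at most $N$ policies.

**Corollary 5 (Known error).** If $\mathcal E$ is known, the minimax regret $V(\mathcal E)$ satisfies $1+V(\mathcal E)\approx1+R^\circ(\mathcal E)$.

The proof is in Appendix B.5. The sharp factor is therefore $d^{1/4}$, between the earlier bounds $K^{1/4}$ and $d^{1/2}$.

**Corollary 6 (Frontier for polynomial-size classes).** For every $B\ge1$, the profile
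$$
R_B(\mathcal E)=\max\{B,\Psi_d(\mathcal E,B)\}
$$
is feasible. Every feasible $R$ satisfies $R\ge R_{R(0)}/\log N$.

The proof is in Appendix B.5. When $\log N=O(\log T)$, this one-parameter family contains the whole Pareto frontier up to logarithms. For larger classes, both (1) and (2) are needed.

**Corollary 7 (Price of adaptation).** Suppose $T\ge K^2d$.

(i) The least $\rho\ge1$ for which one algorithm guarantees $\mathrm{Reg}\le\rho R^\circ(\mathcal E)$ for all $\mathcal E\in[1,T]$ satisfies
$$
\rho\approx K^{1/5}+\big(KT/\log^3N\big)^{1/8}.
$$

(ii) The least $\rho\ge1$ for which one algorithm guarantees $\mathrm{Reg}\le\rho\sqrt{\mathcal E}$ for all $\mathcal E\in[1,T]$ satisfies
$$
\rho\approx\rho_\star:=\max\{(KT)^{1/3},\,K^{1/8}(dT)^{1/4}\}.
$$
Moreover, the stronger profile $\min\{\rho_\star\sqrt{\mathcal E\vee1},\ \rho_\star^2\}$ is feasible.

The proof is in Appendix B.6. For fixed $K$ and polynomial $N$, the price in (i) is $T^{1/8}$. For fixed $K$ and $\log N\ge T^{1/3}$, adaptation costs only logarithmic factors. The factor $K^{1/5}$ remains for every $N$ in the stated range.

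## 5 Discussion

Theorems 3 and 4 reduce the existence of an adaptive algorithm to two inequalities that can be checked directly. One-sided certification is what allows a single posterior to carry all radii and learning rates at once. The resulting guarantee covers adaptive adversaries, yet it cannot be improved even for i.i.d. data.

Three limitations remain. The bounds differ by powers of $\log T$. The converse needs Assumption 2 and concerns a worst-case class, so small or structured classes may allow better profiles. Finally, the algorithm stores $O(N\log T)$ weights, and we do not know whether the same frontier can be reached with an optimization oracle in the i.i.d. case.

## Appendix A. Additional Theory

### A.1 Auxiliary Inequalities

**Lemma 8 (Properties of $\Psi$).** Let $\mathcal E\in[0,T]$ and $s,B>0$.

(a) $\Psi_s(\mathcal E,B)$ is at most $T$, nondecreasing in $s$ and $\mathcal E$, and nonincreasing in $B$. Multiplying $s$ or $\mathcal E$ by $c\ge1$ multiplies it by at most $c$.

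(b) With $Y=sT/B$, we have $\min\{\mathcal E,Y\}\le\Psi_s(\mathcal E,B)\le\min\{\sqrt{\mathcal EY},Y\}$.

(c) $\Psi_d(\mathcal E,B)\le B$ if and only if $B\ge R^\circ(\mathcal E)$. In that case $\Psi_d(\mathcal E,B)\le R^\circ(\mathcal E)$.

(d) If $\gamma>0$ and $B\ge\gamma\sqrt{\mathcal ED/K}$, then
$$
\Psi_d(\mathcal E,B)\le\min\big\{(\sqrt K/\gamma)^{1/3}\sqrt{\mathcal ED},\ (K/\gamma^2)^{1/3}D\big\}.
$$

**Lemma 9 (Pathwise bound for the joint posterior).** Let $\phi(x)=e^x-1-x$. For every $\theta=(\pi,\sigma)$, update (3) satisfies
$$
\sum_{t\in I}\Gamma_t(\theta)\le\frac{32\sigma^2dT}{B}+\sum_{t\in I}\sum_{\theta'=(\pi',\sigma')}Q_t(\theta')\Big\{\Gamma_t(\theta')+\frac{\phi(\eta_{\sigma'}\Gamma_t(\theta'))}{\eta_{\sigma'}}\Big\}.
$$

The proofs are in Appendices B.7 and B.8. In Lemma 9, the complexity term depends only on the comparator's radius.

### A.2 The Hard Policy Class

Let $q\in[5T^2,10T^2]$ be prime, and let $h=\lfloor\log N/\log(10T^2)\rfloor-1$. Assumption 2 gives
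$$
h\ge2,\qquad h\ge\frac{\log N}{2\log(10T^2)}. \tag{4}
$$
The context space is $\mathbb F_q=\{0,\dots,q-1\}$. For a polynomial $f$ over $\mathbb F_q$ of degree less than $h$ and an integer $0\le b\le q/K$, define
$$
\pi_{f,b}(x)=\begin{cases}a,&(a-1)b\le f(x)<ab\ \text{ for some }a\in\{1,\dots,K-1\},\\0,&\text{otherwise.}\end{cases}
$$
These policies form $\Pi^\circ$. It contains the constant policy $0$, and $|\Pi^\circ|\le q^{h+1}\le N$. For uniformly random $f$, the values at any $h$ distinct points are independent and uniform, by polynomial interpolation.

Fix $b$ and $\Delta\in(0,1/2]$, and put $\beta=b/q$. Contexts are i.i.d. uniform. Action $0$ has reward and prediction $1/2$. Every other action has prediction $1/2-\Delta$. Its reward equals this prediction unless the action is *good*, in which case the reward is $1/2+\Delta$. A play of a nonzero action is a *probe*, and a probe of a good action is a *hit*. We use three laws.

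- **Null:** no action is good.
- **Diffuse:** independently in each round, with probability $\beta$ all nonzero actions are good, and otherwise none is.
- **Planted:** $f$ is drawn uniformly once. In round $t$, only $\pi_{f,b}(x_t)$ is good, provided it is nonzero.

**Lemma 10 (Indistinguishability).** Condition on the learner's internal randomness and on pairwise distinct contexts $x_1,\dots,x_T$. Let $F$ be the event that fewer than $n$ probes are made. Then
$$
\mathbb P_{\rm pl}(F)\ge\mathbb P_{\rm null}(F)-n\beta,\qquad\mathbb P_{\rm pl}(F)\ge\mathbb P_{\rm diff}(F)-(2en\beta/h)^h .
$$

The proof is in Appendix B.9. One hit separates the planted law from the null law, whereas the comparison with the diffuse law survives until the expected number of hits is of order $h$.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

We have $\mu_t\le K\varepsilon/\sigma_0=D/(2T)$, which gives the first two claims. The identity follows from $\mathbb E_t\mathbf 1\{A_t=a\}=p_t(a)$.

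For $a=a_t(\theta)$ we have $g_t(a)\le\sigma$, so $p_t(a)\ge\varepsilon/(2\sigma)$. Since $\underline r_t^\sigma(a)-\nu_t(a)=\min\{\xi_t(a),\sigma\}$, it follows that $X_t(\theta)\le2\sigma^2/\varepsilon$. ∎

### B.2 Proof of Proposition 2

All sums over $t$ run over $I$. The event $\{t\in I\}$ belongs to $\mathcal H_{t-1}$, so conditional expectations may be taken term by term.

**Step 1: residuals within the epoch.** Define
$$
L_t=\{a:\xi_t(a)^2>Sp_t(a)\},\qquad u_t=\max_{a\notin L_t}|\xi_t(a)|,
$$
where an empty maximum is zero. Then
$$
\mathbb E_tM_t=\sum_a\min\{\xi_t(a)^2,Sp_t(a)\}\ge u_t^2+Sp_t(L_t).
$$
The stopping rule gives $\sum_tM_t\le(\kappa+1)S\le2\kappa S$. Also $u_t\le\|\xi_t\|_\infty$. Using Cauchy–Schwarz for the middle bound,
$$
\mathbb E\sum_tu_t^2\le U,\qquad\mathbb E\sum_tu_t\le\sqrt{UT},\qquad\mathbb E\sum_tp_t(L_t)\le2\kappa. \tag{5}
$$

**Step 2: regret against the certified reward.** For $x\le1$ and $y\le0$,
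$$
\phi(x+y)\le2y^2+2\min\{x^2,|x|\}.
$$
For $|x|\le1$, this follows from $\phi(s)\le s^2$ on $(-\infty,1]$. For $x<-1$, use $\phi(x+y)\le\phi(y)+|x|$, which holds because $\phi$ is 1-Lipschitz on $(-\infty,0]$.

Apply this with $x=\eta_{\sigma'}X_t(\theta')$ and $y=-\eta_{\sigma'}g_t(a_t(\theta'))$. Since $2\eta_{\sigma'}\sigma'^2=\varepsilon$ and $\eta_{\sigma'}\le\eta_{\sigma_0}=\log N/(4B)$,
$$
\begin{aligned}
\mathbb E_t\sum_{\theta'}Q_t(\theta')\frac{\phi(\eta_{\sigma'}\Gamma_t(\theta'))}{\eta_{\sigma'}}
&\le\varepsilon+2\sum_a\bar Q_t(a)\min\Big\{\frac{\eta_{\sigma_0}\xi_t(a)^2}{p_t(a)},|\xi_t(a)|\Big\}\\
&\le\varepsilon+\min\{du_t^2/B,\,2u_t\}+4p_t(L_t).
\end{aligned}
$$
The last line splits the sum at $L_t$ and uses $\bar Q_t\le2p_t$.

For the cost of exploration, note that
$$
\langle\bar Q_t,r_t\rangle\le\nu_t(\hat a_t)+u_t+2p_t(L_t),\qquad r_t(a)\ge\nu_t(\hat a_t)-g_t(a)-u_t-\mathbf 1\{a\in L_t\}.
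$$
Since $z_t(a)g_t(a)\le\varepsilon$, $z_t\le p_t$ and $2\mu_t\le\sqrt{d/T}\le1$,
$$
\langle\bar Q_t-p_t,r_t\rangle=\sum_az_t(a)\{\langle\bar Q_t,r_t\rangle-r_t(a)\}\le K\varepsilon+\sqrt{d/T}\,u_t+2p_t(L_t).
$$

Now take expectations in Lemma 9. By Proposition 1, $\nu_t(\hat a_t)+\sum_{\theta'}Q_t(\theta')\mathbb E_t\Gamma_t(\theta')\le\langle\bar Q_t,r_t\rangle$. Combining the preceding bounds with (5) and $(K+1)\varepsilon T\le B$ gives, for $\theta=(\pi,\sigma)$,
$$
\mathbb E\sum_t\{\underline r_t^\sigma(a_t(\theta))-r_t(A_t)\}\le\frac{32\sigma^2dT}{B}+B+\sqrt{dU}+2\min\Big\{\frac{dU}B,\sqrt{UT}\Big\}+12\kappa. \tag{6}
$$

**Step 3: the cost of certification.** Put $a=\pi(x_t)$ and $\delta_t=r_t(a)-\underline r_t^\sigma(a_t(\theta))$. If $\sigma\ge1$, then $\delta_t=0$.

In general, $\delta_t=(\xi_t(a)-\sigma)_+$ when $g_t(a)\le\sigma$, and $\delta_t\le|\xi_t(a)|+|\xi_t(\hat a_t)|-g_t(a)$ otherwise. In both cases,
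$$
\delta_t\le\sum_{c\in\{a,\hat a_t\}}\Big(|\xi_t(c)|-\tfrac12\max\{\sigma,g_t(c)\}\Big)_+ .
$$
A term with $c\notin L_t$ is at most $(u_t-\sigma/2)_+\le\min\{u_t,u_t^2/(2\sigma)\}$. A positive term has $\sigma_0+g_t(c)\le4|\xi_t(c)|$, and hence $4|\xi_t(c)|p_t(c)\ge\varepsilon$. Therefore
$$
\delta_t\le\min\{2u_t,u_t^2/\sigma\}+2v_t,\qquad v_t=\max\{|\xi_t(c)|:c\in L_t,\ 4|\xi_t(c)|p_t(c)\ge\varepsilon\}.
$$

When $v_t>0$, we have $1/v_t\le4p_t(L_t)/\varepsilon$. Thus
$$
\mathbb E\sum_{t:v_t>0}\frac1{v_t}\le\frac{16\kappa KT}{B},\qquad\mathbb E\sum_tv_t^2\le\mathcal E .
$$
We bound $\mathbb E\sum_tv_t$ in three ways: by Hölder's inequality with $v=(v^2)^{2/3}(1/v)^{1/3}$, by $v\le1/v$, and by Cauchy–Schwarz. These give the three terms of $\Psi_{16\kappa K}(\mathcal E,B)$. Consequently,
$$
\mathbb E\sum_t\delta_t\le\mathbf 1\{\sigma<1\}\min\{2\sqrt{UT},U/\sigma\}+32\kappa\Psi_K(\mathcal E,B). \tag{7}
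$$

**Step 4: the comparator's radius.** Put $W=(U^2dT/B)^{1/3}$. The terms of (6) and (7) that depend on $\sigma$ sum to
$$
J(\sigma)=32\sigma^2dT/B+\mathbf 1\{\sigma<1\}\min\{2\sqrt{UT},U/\sigma\}.
$$
The smallest radius gives $J\le32B+2\sqrt{UT}$, and the largest gives $J\le128dT/B$. For $U>0$, let $s=(UB/(dT))^{1/3}$, so that $U/s=s^2dT/B=W$.

- If $s\le\sigma_0$, the smallest radius gives $J\le32B+W$.
- If $\sigma_0<s\le1$, a radius in $[s,2s)$ gives $J\le129W$.
- If $s>1$, the largest radius gives $J\le128W$.

Hence some nonrandom $\sigma$ has $J(\sigma)\le32B+129\Psi_d(U,B)$.

Two terms of (6) remain. First, $\min\{dU/B,\sqrt{UT}\}\le\Psi_d(U,B)$, because $U\le T$ and $(dU/B)^{1/3}(\sqrt{UT})^{2/3}=W$. Second, $\sqrt{dU}\le\max\{B,\Psi_d(U,B)\}$, because
$$
\sqrt{dU}\le\sqrt{UT},\qquad\sqrt{dU}\le D\le dT/B,\qquad\sqrt{dU}\le\sqrt{UD}=B^{1/4}W^{3/4}.
$$
Adding (6) and (7) completes the proof. ∎

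### B.3 Proof of Theorem 3

Let $k^*$ be the least $k$ with $\tau_k>\mathcal E$. Since $K\le T$, we have $k^*\le1+3\log_2T$.

Put $Y_t=M_t/S_{k^*}$ during epoch $k^*$, and $Y_t=0$ otherwise. Then $Y_t\in[0,1]$, and $\mathbb E_tM_t\le K\|\xi_t\|_\infty^2$ gives
$$
\sum_t\mathbb E[Y_t\mid\mathcal H_{t-1}]\le K\mathcal E/S_{k^*}\le\kappa/4 .
$$
Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\sum_{s\le t}\{Y_s-2\mathbb E[Y_s\mid\mathcal H_{s-1}]\}$ is a supermartingale. By Markov's inequality, epoch $k^*$ raises an alarm with probability at most $e^{-\kappa/2}=1/T$. Later epochs therefore contribute at most $1$ to the regret.

Fix $k\le k^*$. Then $B_k\le R(\tau_{k-1})\le R(\mathcal E)$, and Proposition 2 applies with $U_k=\min\{\mathcal E,8K\tau_k\}$. If $B_k=D$, both of its $\Psi$ terms are at most $dT/D=B_k\le R(\mathcal E)$.

Otherwise $B_k=R(\tau_{k-1})\ge R(0)$, so (1) gives $\Psi_K(\mathcal E,B_k)\le R(\mathcal E)$. For $k=1$, we have $\Psi_d(U_1,B_1)\le\sqrt{U_1T}\le4$. For $k\ge2$, we have $U_k/(16K)\le\tau_{k-1}$, so Lemma 8(a) and (2) give
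$$
\Psi_d(U_k,B_k)\le16\,\Psi_d\Big(\frac{U_k}{16},R\Big(\frac{U_k}{16K}\Big)\Big)\le16R(U_k/16)\le16R(\mathcal E).
$$

Since $R\ge1$, each of the first $k^*$ epochs contributes at most $C\kappa R(\mathcal E)$. Summing proves the theorem. ∎

### B.4 Proof of Theorem 4

Use the class of Appendix A.2 and fix $\mathcal E$. Let $(B,\ell)$ be either $(R(0),1)$ or $(R(\mathcal E/K),h)$. The *reference law* is the null law in the first case and the diffuse law in the second. Put $\psi=10^{-4}\Psi_{K\ell}(\mathcal E,B)$.

We show that $R(\mathcal E)\ge\psi/200$ in both cases. By (4) and Lemma 8(a), this proves the theorem. Since $R(\mathcal E)\ge B$, we may assume $\psi\ge200B$.

**Step 1: parameters.** Set
$$
\Delta=\max\Big\{50\sqrt{\frac{\psi B}{K\ell T}},\ \frac{4\psi}{T}\Big\},\qquad b=\Big\lfloor\frac{q\psi}{\Delta(K-1)T}\Big\rfloor,\qquad n=\Big\lceil\frac{20B}{\Delta}\Big\rceil,
$$
with $\beta=b/q$ and $m=(K-1)\beta T$.

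The bounds $\psi\le10^{-4}K\ell T/B$ and $\psi\le10^{-4}T$ give $\Delta\le1/2$. The bounds $\psi^3\le10^{-12}\mathcal E^2K\ell T/B$ and $\psi^2\le10^{-8}\mathcal ET$ give
$$
\psi\Delta\le10^{-4}\mathcal E. \tag{8}
$$
Since $(K-1)T\le q$, we have $\psi/\Delta-1\le m\le\psi/\Delta\le T/4$. In particular, $\beta\le\min\{1/4,1/K\}$, so $b$ is admissible. Also $\psi/\Delta\ge400$ and $n\le21B/\Delta$. It follows that
$$
m\ge\max\Big\{399,\frac{\psi}{2\Delta}\Big\},\qquad n\le\frac m4,\qquad n\beta\le\frac{42B\psi}{\Delta^2KT}\le\frac\ell{55}. \tag{9}
$$
The error term of Lemma 10 for the reference law is therefore at most $0.1$.

**Step 2: the learner rarely probes under the reference law.** Under either reference law, each probe has conditional expected regret at least $\Delta(1-2\beta)\ge\Delta/2$ against the constant policy $0$. Whenever the regret is at most $B$, Markov's inequality thus gives $\mathbb P(F)\ge1-2B/(\Delta n)\ge0.9$.

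The null law has zero error, both as an i.i.d. environment and on every realized sequence, so this bound applies to it. By (8), the diffuse law, viewed as an i.i.d. environment, has error
$$
4\Delta^2\beta T\le8\psi\Delta/K\le\mathcal E/(10K),
$$
so the bound applies to it as well.

If the guarantee holds only for fixed sequences, modify the diffuse law by retaining only the first $\lfloor10\beta T\rfloor$ rounds with good actions. Every realized sequence then has error at most $\mathcal E/K$, and each probe still hits with conditional probability at most $\beta$. The bound applies to this modified law. By Markov's inequality, the modification changes the sequence with probability at most $0.1$.

In all cases, the reference law gives $\mathbb P(F)\ge0.8$.

**Step 3: regret under the planted law.** The contexts are distinct with probability at least $1-T^2/(2q)\ge0.9$. By Lemma 10,
$$
\mathbb P_{\rm pl}(F\text{ and distinct contexts})\ge0.8-0.1-0.1=0.6 .
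$$

Let $G$ count the rounds with a good action. Given distinct contexts, pairwise independence shows that $G$ has mean $m$ and variance at most $m$. Thus $G<m/2$ has conditional probability at most $4/m\le0.1$.

The realized sequence has error $4\Delta^2G$. The i.i.d. environment determined by $f$ has error $4\Delta^2\mathbb E[G\mid f]$. Let $H$ be the event that whichever of these is relevant is at most $\mathcal E$. Both have mean $4\Delta^2m\le\mathcal E/10$ by (8), so $\mathbb P_{\rm pl}(H)\ge0.9$.

Hence $F$, $H$ and $\{G\ge m/2\}$ hold together with probability at least $0.4$. The realized regret $Z$ against $\pi_{f,b}$ is always nonnegative, since that policy selects a best action in every round. On the joint event, (9) gives $Z\ge\Delta(G-n)\ge\Delta m/4\ge\psi/8$.

Apply the guarantee conditionally on $f$ in the i.i.d. case, and conditionally on $f$ and the contexts in the fixed-sequence case. This yields
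$$
R(\mathcal E)\ge\mathbb E_{\rm pl}[Z\mathbf 1_H]\ge\psi/20 .\qquad∎
$$

### B.5 Proofs of Corollaries 5 and 6

For Corollary 5, consider the profile equal to $1\vee R^\circ(\mathcal E)$ on $[0,\mathcal E]$ and to $T$ elsewhere. It is feasible by Lemma 8(a) and (c), so Theorem 3 gives the upper bound.

Conversely, suppose an algorithm has regret at most $y\in[1,T]$ whenever the error is at most $\mathcal E$. It attains the profile equal to $y$ on $[0,\mathcal E]$ and to $T$ elsewhere. Theorem 4, condition (2) and Lemma 8(c) give $Cy\log T\ge R^\circ(\mathcal E)$.

For Corollary 6, feasibility follows from $R_B\ge B$ and $\Psi_K\le\Psi_d$. If $R$ is feasible, then (1) and Lemma 8(a) give
$$
R(\mathcal E)\ge\max\{R(0),\Psi_K(\mathcal E,R(0))\}\ge R_{R(0)}(\mathcal E)/\log N.\qquad∎
$$

### B.6 Proof of Corollary 7

A guarantee at $\mathcal E=1$ also covers smaller errors. By Theorems 3 and 4, it suffices to determine when the corresponding profiles are feasible. The hypothesis gives $K\le D$ and $KD\le T$.

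**Part (i).** Let $R(\mathcal E)=\rho R^\circ(\mathcal E\vee1)$ and $\rho_1=(KT/\log^3N)^{1/8}$, so that $\rho_1^2=KT/D^{3/2}$. Put $Y=KT/R(0)=KT/(\rho\sqrt D)$.

Suppose $\rho\ge\max\{\rho_1,K^{1/5}\}$. Then $Y\le\rho D$, so Lemma 8(b) gives (1). For (2), either $R(\mathcal E/K)=\rho D$ and Lemma 8(c) applies, or $R(\mathcal E/K)\ge\rho\sqrt{\mathcal ED/K}$. In the latter case, Lemma 8(d) gives (2), because $\rho^4\ge\sqrt K$ and $\rho^5\ge K$.

Conversely, suppose $R$ is feasible. Condition (1) at $\mathcal E=T$ and Lemma 8(b) give $\rho D\ge\min\{T,Y\}$. Hence $\rho\ge\min\{T/D,\rho_1\}=\rho_1$, where the equality holds because $K^5\log N\le T^3$.

If $\rho<K^{1/5}$, take $\mathcal E=K^{1/5}D\in[K,T]$. Then $R(\mathcal E/K)=\rho K^{-2/5}D<D^2/\mathcal E$. Lemma 8(b) gives
$$
\Psi_d(\mathcal E,R(\mathcal E/K))\ge\mathcal E>\rho D=R(\mathcal E),
$$
contradicting (2).

**Part (ii).** Let $R(\mathcal E)=\min\{\rho_\star\sqrt{\mathcal E\vee1},\rho_\star^2\}$. Since $KT/\rho_\star\le\rho_\star^2$, Lemma 8(b) gives (1). For (2), either $R(\mathcal E/K)=\rho_\star^2\ge D$ and Lemma 8(c) applies, or $R(\mathcal E/K)\ge K^{1/8}\sqrt{\mathcal ED/K}$. In the latter case, Lemma 8(d) gives
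$$
\Psi_d(\mathcal E,R(\mathcal E/K))\le\min\{K^{1/8}\sqrt{\mathcal ED},K^{1/4}D\}\le R(\mathcal E).
$$

Conversely, suppose $\rho\sqrt{\mathcal E\vee1}$ is feasible. If $\rho<(KT)^{1/3}$, take $\mathcal E=(KT)^{2/3}\le T$. Then $KT/\rho>\mathcal E$, so $\Psi_K(\mathcal E,\rho)\ge\mathcal E>\rho\sqrt{\mathcal E}$, contradicting (1).

If $\rho<K^{1/8}\sqrt D$, take $\mathcal E=K$. We have $\rho^4<\sqrt KD^2$, $\rho^2\sqrt K<D^2$ and $\rho^2<T$. These inequalities say that all three terms of $\Psi_d(K,\rho)$ exceed $\rho\sqrt K$, contradicting (2). ∎

### B.7 Proof of Lemma 8

Part (a) and the lower bound in (b) follow from the definition and $\mathcal E\le T$. For the upper bound in (b), the geometric mean of the first two terms of $\Psi_s$, with weights $3/4$ and $1/4$, is $\sqrt{\mathcal EY}$.

For (c), the three terms are at most $B$ exactly when $B\ge\sqrt{\mathcal ED}$, $B\ge D$ and $B\ge\sqrt{\mathcal ET}$, respectively. Since $D\le T$, the smallest threshold is $R^\circ(\mathcal E)$. The last claim follows by monotonicity in $B$, and is trivial for $\mathcal E=0$.

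For (d), substitute the bound on $B$ into the first term of $\Psi_d$ and into $(\mathcal ED^4/B^2)^{1/3}$, the unweighted geometric mean of its first two terms. ∎

### B.8 Proof of Lemma 9

Write $\eta'=\eta_{\sigma'}$ and $\Phi_t=\sum_{\theta'}Q_t(\theta')/\eta'$. By (3),
$$
Q_t(\theta')e^{\eta'\Gamma_t(\theta')}=Q_{t+1}(\theta')e^{\eta'\lambda_t}\ge Q_{t+1}(\theta')(1+\eta'\lambda_t).
$$
Dividing by $\eta'$ and summing over $\theta'$ gives
$$
\lambda_t\le\Phi_t-\Phi_{t+1}+\sum_{\theta'}Q_t(\theta')\Big\{\Gamma_t(\theta')+\frac{\phi(\eta'\Gamma_t(\theta'))}{\eta'}\Big\}.
$$
The initial value of $\Phi$ is at most $\sum_{j\ge0}8^{-j}4^j/\eta_{\sigma_0}\le2/\eta_\sigma$.

The final weight of $\theta$ is at most one, so
$$
\sum_{t\in I}\{\Gamma_t(\theta)-\lambda_t\}\le\eta_\sigma^{-1}\log\{1/Q^0(\theta)\}.
$$
Since $\sigma/\sigma_0\le2T$ and $N\ge T\ge4$,
$$
\log\{1/Q^0(\theta)\}\le\log N+\log(8/7)+3\log(2T)\le6\log N .
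$$
Summing the bound on $\lambda_t$ and using $(6\log N+2)/\eta_\sigma\le32\sigma^2dT/B$ proves the lemma. ∎

### B.9 Proof of Lemma 10

After conditioning, the learner is a deterministic decision tree whose branches record the probe outcomes. Under the null law it follows one path. If that path has fewer than $n$ probes, a union bound shows that the planted run leaves it with probability at most $n\beta$. This proves the first inequality.

For the second, write $F$ as a disjoint union of leaves. Each leaf is a binary outcome string of length less than $n$, and it determines the probed round–action pairs, which lie in distinct rounds. The strings are prefix-free, so they remain distinct when padded with zeros to length $n$. At most $\binom nj$ leaves therefore have exactly $j$ hits.

Fix a leaf with $j<h$ hits, and let $I_i$ indicate that its $i$th probed pair is good. The indicator of the leaf is
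$$
\prod_{i\in\text{hits}}I_i\prod_{i\in\text{misses}}(1-I_i).
$$
By the Bonferroni inequalities, the second product lies between its inclusion–exclusion truncations of orders $h-j-1$ and $h-j$. Multiplying by the first product brackets the leaf indicator between two polynomials of degree at most $h$ in the $I_i$.

Under both the planted and the diffuse law, any $h$ of the $I_i$ are independent Bernoulli$(\beta)$ variables. Each bracketing polynomial thus has the same expectation under both laws. The expectations of the two polynomials differ by at most $\binom{n-j}{h-j}\beta^h$, so the two probabilities of the leaf differ by at most this amount.

The leaves with at least $h$ hits have total diffuse probability at most $\binom nh\beta^h$, by a union bound over the positions of $h$ hits. Consequently,
$$
\mathbb P_{\rm diff}(F)-\mathbb P_{\rm pl}(F)\le\sum_{j=0}^{h}\binom nj\binom{n-j}{h-j}\beta^h=2^h\binom nh\beta^h\le\Big(\frac{2en\beta}h\Big)^h.\qquad∎
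$$
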